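# RECEIVER IGNORANCE AND PUBLIC LEARNABILITY IN STRATEGIC POPULATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A coordinator that sends public signals and observes aggregate load cannot learn how types are distributed across groups, provided the receivers know the population. We ask what it can learn when they do not. In a quadratic congestion game with class-neutral utilities, we determine the answer for every prior with a positive continuous density. Public feedback identifies exactly the type composition of each block of a canonical partition of the classes. When the prior mean compositions are distinct, it identifies the whole population. The coordinator achieves this by announcing finitely many bits about its past observations. If it publishes every observation, linear regret returns. With optimal disclosure, Bayes regret grows as $\log^2T$. We determine the leading constant and compute it in a canonical two-class game. Policies approaching this constant have $O(\log T)$ regret at each fixed population and $O(\sqrt T)$ worst-case regret, without any targeted message. Any positive share of uninformed receivers suffices.

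## 1 INTRODUCTION

Consider a platform that must send the same availability message to all its subscription groups. It values the groups differently, does not know their mix of user types, and records only total usage. Anonymous (2026) shows that such a coordinator can be forced into linear regret. Users of one type react alike in every group, so moving types between groups can change the best message without changing the telemetry. Targeted messages restore logarithmic regret. That analysis assumes that users know the population, in order to keep their learning out of the problem. We ask whether this assumption causes the failure of public signals.

A user who does not know the population has one observation of it: itself. A keen user in a large or poorly understood group infers that the service will be crowded. An equally keen user in a small or well understood group infers little. The two act differently although their utilities and messages coincide. The coordinator can alter these inferences, without addressing any group, by choosing what to publish about past telemetry. What it can publish depends on what it has learned, and what it learns next depends on what it has published. We solve this loop for any number of classes and types. We make three contributions.

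1. **The exact observational quotient.** Public policies identify precisely the block compositions of the coarsest *self-averaging* partition of the prior. One announced bit per additional dimension suffices (Theorem 1).
2. **Collapse under transparency.** If all telemetry is published, the total information about the hidden directions stays bounded in probability. Regret is then linear whenever per-capita class values differ and the decision is nontrivial (Theorem 2).
3. **The exact cost of public learning.** We find the optimal Bayes regret up to a factor $1+o(1)$ (Theorem 3) and evaluate it in the canonical game (Corollary 1). The three theorems persist when almost all receivers know the population (Proposition 1).

## 2 RELATED WORK

The closest work is Anonymous (2026), whose game, regret criterion and notion of observational quotient we use. Other work on online persuasion learns receiver types, beliefs or private signals from individual responses (Castiglioni et al., 2020; Li & Lin, 2026; Vurankaya & Topcu, 2026). Here the feedback is one noisy aggregate.

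Dawes (1989) observed that one's own type is evidence about the population. Prelec (2004) and Chen et al. (2021) use the resulting higher-order beliefs in procedures that collect individual reports. Our coordinator asks no questions and sees these beliefs only through congestion. The matrix form of iterated expectations and the associated equilibrium formula follow Samet (1998) and Golub & Morris (2020).

Public information can crowd private information out of aggregate behavior (Vives, 1993; Morris & Shin, 2005; Amador & Weill, 2012). Converging beliefs can also leave learning incomplete (Easley & Kiefer, 1988). Theorem 2 combines these ideas in a bound that is uniform over policies and horizons.

Withholding data can induce exploration (Kremer et al., 2014; Immorlica et al., 2020; Koh & Li, 2026). In that literature, disclosure steers agents among given sources of evidence. Here it creates the measurements, and the problem is to find which ones can be created. Our matching policy borrows the device of hiding exploration among exploitation rounds from Mansour et al. (2015). Its analysis uses the $\log^2T$ Bayes asymptotics of Lai (1987) and the design duality of Elfving (1952). Lemma 2 has an algebraic counterpart in the classification of models that are both mixture and exponential families (Ohara & Ishi, 2018).

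## 3 INFORMATION DESIGN WITH UNINFORMED RECEIVERS

A nonatomic unit mass of receivers is divided into classes $g\in[G]$ of known masses $w_g>0$. There are $K\ge2$ types with distinct sensitivities $s_k$. Class $g$ has an unknown composition $p_g\in\Delta^{K-1}$. The *cell* $i=(g,k)$ has mass $\pi_i=w_gp_{gk}$. These mass vectors form a polytope $\mathcal P$ with relative interior $\mathcal P^\circ$.

Vectors are indexed by cells, and their products and quotients are coordinatewise. Let $\mathcal N$ be the space of vectors that are constant on each class. Then $\mathcal N^\perp$ is the space of directions within $\mathcal P$.

Each round has an independent uniform state $\omega\in\{-1,1\}$. A type-$k$ receiver chooses $a\in\mathbb R$ and obtains
$$a(b+s_k\omega)-a^2/2-\lambda aL,\qquad\lambda>0,$$
where $L$ is the average action. The sender observes $\omega$ and $Z=L+\epsilon$, with independent centered Gaussian noise of variance $\tau^2>0$. It has two public experiments: $F$ discloses $\omega$, and $N$ does not.

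The population is drawn once from a common prior $\Pi$, whose density is continuous on $\mathcal P$ and positive on $\mathcal P^\circ$. The sender commits to a *public policy*, which may depend on the horizon $T$. Before seeing $\omega_t$, it chooses an experiment $\gamma_t$ and a report $Y_t$ from its history $H_{t-1}$, which includes its randomization. A fresh cohort sees $t,\gamma_t,Y_t$, and also $\omega_t$ under $F$. The report may repeat earlier reports or any past telemetry.

The *public belief* $\rho_t$ is the law of $\pi$ given $(\gamma_t,Y_t)$. A receiver also knows its own cell $i$, so it updates a public belief $\rho$ to $\rho^i(d\pi)=\pi_i\rho(d\pi)/\mathbb E_\rho\pi_i$. Define
$$M(\rho)_{ij}=\frac{\mathbb E_\rho[\pi_i\pi_j]}{\mathbb E_\rho\pi_i},\qquad \alpha(\rho)=(I+\lambda M(\rho))^{-1}s. \tag{1}$$
The matrix $M$ is stochastic and similar to a positive semidefinite matrix. Hence $\det(I+\lambda M)\ge1$, and the inverse is bounded uniformly in $\rho$. The first-order conditions give a unique equilibrium. Everyone plays $L_0=b/(1+\lambda)$ under $N$, and cell $i$ plays $L_0+\omega\alpha_i(\rho)$ under $F$. Thus $N$ reveals nothing, while $F$ yields
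$$X_t=\omega_t(Z_t-L_0)=\langle\alpha(\rho_t),\pi\rangle+\omega_t\epsilon_t. \tag{2}$$
We call $\alpha(\rho)$ the *response*. Anonymous (2026) also imposes $a\ge0$. That constraint is slack when $b$ is large, and $b$ affects nothing below.

The sender's unobserved reward is $\omega\sum_ir_i\pi_ia_i$, less a cost $c_F$ under $F$. Here $r_{gk}=r_g$ is the per-capita value of class $g$. With informed receivers, the advantage of $F$ over $N$ is
$$D(\pi)=\langle\theta,\pi\rangle-c_F,\qquad \theta=\Big(r-\frac{\lambda\bar r}{1+\lambda}\Big)s,\qquad\bar r=\sum_gw_gr_g .$$
We assume that $D$ takes both signs. As in the informed model, $R_\pi(T)$ is $|D(\pi)|$ times the expected number of rounds in which the inferior experiment is used. The Bayes regret is $\mathcal R(T)=\int R_\pi(T)\,d\Pi$.

This criterion hides no average cost of receiver ignorance. Put $m=\mathbb E_\rho\pi$, multiply row $i$ of $(I+\lambda M)\alpha=s$ by $r_im_i$, and sum:
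$$\langle r\alpha,m\rangle+\lambda\bar r\langle\alpha,m\rangle=\langle rs,m\rangle .$$
The case $r=\mathbf 1$ gives $\langle\alpha,m\rangle=\langle s,m\rangle/(1+\lambda)$. Therefore $\langle r\alpha,m\rangle=\langle\theta,m\rangle$ for every belief. So $\mathcal R(T)$ is exactly the sender's expected payoff shortfall from the public oracle of the informed model.

## 4 OBSERVATIONAL QUOTIENTS AND DISCLOSURE

For a partition $\mathcal B$ of the classes, let $B(g)$ be the block containing $g$. Block $B$ has mass $w_B$ and composition $\bar p_B=\sum_{g\in B}w_gp_g/w_B$. Call $\mathcal B$ *self-averaging* if
$$\mathbb E_\Pi\big[p_g\mid(\bar p_B)_{B\in\mathcal B}\big]=\bar p_{B(g)}\qquad\text{for every }g.$$
The partition into singletons always qualifies. When a partition is self-averaging, knowledge of its block compositions gives receivers no reason to distinguish classes within a block. This is the only obstruction to learning.

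**Theorem 1 (Identifiability under public policies).** *There is a self-averaging partition $\mathcal B^\star$ that every self-averaging partition refines. Let $J=|\mathcal B^\star|(K-1)$.*

*(a) Under every public policy, the law of the history depends on $\pi$ only through the block compositions of $\mathcal B^\star$.*

*(b) For each $n\ge1$, some public policy of $J(n+1)$ rounds estimates these compositions with $\mathbb P_\pi(\text{error}>u)\le Ce^{-cnu^2}$. The constants $c,C>0$ do not depend on $\pi$, $n$ or $u$. The policy announces $J-1$ bits in total, each visible to all later cohorts.*

Appendix A gives the proof. The quotient does not depend on the strength of congestion or on the values of the sensitivities. Complete pooling survives exactly when $\mathbb E[p_g\mid\bar p]=\bar p$ for all $g$, where $\bar p=\sum_gw_gp_g$.

Classes with different prior means lie in different blocks. Pairwise distinct means therefore make all $G(K-1)$ coordinates identifiable. By comparison, informed receivers reveal at most the $G$ class means $\sum_ks_kp_{gk}$ in this game, even under targeted messages.

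If the $p_g$ are i.i.d., the blocks are the sets of classes of equal mass. That partition is self-averaging by symmetry. Conversely, self-averaging forces $\operatorname{Cov}(p_{g1},\bar p_{B1})$, which is proportional to $w_g$, to be constant over $g\in B$.

The policy in part (b) withholds nearly all its data. Call a policy *transparent* if $Y_t=H_{t-1}$ in every round.

**Theorem 2 (Linear regret under transparency or pooling).** *Suppose $r_g\ne r_{g'}$ for some classes $g,g'$. There is $c>0$ such that every transparent policy has $\mathcal R(T)\ge cT$ for all $T$. If such a pair lies within one block of $\mathcal B^\star$, the same holds for every public policy.*

Under transparency, class differences in the response are controlled by the size of the next belief update. Beliefs form a bounded martingale, so the squared updates are summable. Appendix B turns this into the regret bound.

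If $r$ is constant on blocks, $D$ is a function of the block compositions. Running the policy of Theorem 1(b) with $n=\lceil\log^2T\rceil$ and then committing gives $O(\log^2T)$ regret at every fixed population. Thus public learning is possible exactly when classes in the same block have the same per-capita value.

## 5 LEARNING COMPLEXITY: BELIEF DESIGN AND REGRET

Suppose $r$ is constant on blocks. Merging each block into one class changes neither feedback nor regret (Appendix A.1), so we take the blocks to be singletons.

By (2), choosing a public belief amounts to choosing a regression vector. Reports must be credible, however. A report induces a given belief only if it is mostly sent at the populations that belief describes. Such rounds are free where $F$ is optimal and costly elsewhere. This leads to the definitions
$$\mathcal P_+=\{\pi\in\mathcal P^\circ:D(\pi)>0\},\qquad\mathcal A=\{\alpha(\rho):\rho(\mathcal P_+)=1\},$$
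$$\kappa=\min\Big\{\sup_{\alpha\in\mathcal A}|\langle\alpha,v\rangle|:\ v\in\mathcal N^\perp,\ \langle\theta,v\rangle=1\Big\}. \tag{3}$$
The number $\kappa$ does not involve the prior. Let $f_D$ be the prior density of $D(\pi)$. It is bounded, and it is continuous and positive at zero.

**Theorem 3 (Optimal public regret).** *Suppose $\mathcal B^\star$ consists of singletons and $D$ is nonzero at every vertex of $\mathcal P$. Then $\kappa>0$, and*
$$\inf_{\text{public policies}}\mathcal R(T)=\Big(\frac{\tau^2f_D(0)}{2\kappa^2}+o(1)\Big)\log^2T .$$
*For every $\varepsilon>0$, some policy family comes within a factor $1+\varepsilon$ of this constant and also satisfies $\sup_\pi R_\pi(T)=O(\sqrt T)$ and $R_\pi(T)=O(\log T)$ at every fixed $\pi$.*

The policy starts with a short pilot. If $F$ is clearly optimal, it sends reports whose only purpose is to give those reports their meaning. If the decision is close, which is rare under the prior, it sends the same reports to obtain the best measurements for a sequential test. Appendix C proves both bounds.

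## 6 CANONICAL GAME: IDENTIFICATION AND REGRET

The canonical game of Anonymous (2026) has two classes of equal mass, with $s=(1,2)$, $\lambda=8$, $r=(2,1)$ and $c_F=1/4$. If $x,y$ are the high-type fractions, then $D=d/6$, where $d=2x-y-1/2$.

Write $(x_1,x_2)=(x,y)$, and let $\beta_g$ be the difference between the high and low responses in class $g$. Subtracting rows of $(I+\lambda M)\alpha=s$ gives
$$\beta=(I+4A)^{-1}\mathbf 1,\qquad A_{gh}=\mathbb E_{\rho^{(g,\mathrm{high})}}x_h-\mathbb E_{\rho^{(g,\mathrm{low})}}x_h=\frac{\operatorname{Cov}_\rho(x_g,x_h)}{\mathbb E_\rho x_g\,(1-\mathbb E_\rho x_g)}. \tag{4}$$
The mean observation is a known constant plus $(\beta_1x+\beta_2y)/2$.

For example, let $x$ be uniform and let $y$ be an independent $\mathrm{Beta}(2,2)$ variable. With no report, $A=\operatorname{diag}(1/3,1/5)$ and $\beta=(3/7,5/9)$. The populations $(.8,.4)$ and $(.5,.7)$, which force linear regret in the informed model, now have mean observations differing by $2/105$.

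**Corollary 1 (Canonical regret constant).** *In the canonical game with real actions, the optimal Bayes regret is linear if $\mathbb E[x-y\mid x+y]=0$ almost surely. Otherwise it is*
$$\Big(\frac{100}{507}\,\tau^2f_d(0)+o(1)\Big)\log^2T,$$
*where $f_d$ is the prior density of $d$.*

The example above has $f_d(0)=1/2$. Returning to the general game, the conclusions do not require widespread ignorance.

**Proposition 1 (Partly informed cohorts).** *Suppose a known share $\chi<1$ of every cell knows $\pi$. Theorems 1–3 hold with the same $\mathcal B^\star$ and $D$, after replacing $\lambda$ in (1) by $(1-\chi)\lambda/(1+\chi\lambda)$ and $\tau$ by $(1+\chi\lambda)\tau$.*

Appendix D proves both statements.

## 7 DISCUSSION

For priors that are not self-averaging as a single block, public pooling depends on what receivers know. It holds when they all know the population, and its linear regret returns when the sender shares every observation. A sender that controls the release of its data attains the regret orders previously obtained by targeting.

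The results cover the quadratic family with a known common prior. We have not characterized the quotient in nonlinear games. At a fixed population, $R_\pi$ counts decision errors only, since the payoff effects of receivers' forecast errors cancel only under the prior. Theorem 1 allows a permanent public record, whereas the policy in Theorem 3 needs cohorts not to see earlier announcements. Its constant is asymptotic and may be approached slowly.

## A PROOF OF THEOREM 1

For $f\ge0$ with positive integral, $f\Pi$ denotes the belief with density proportional to $f$ relative to $\Pi$. For a partition $\mathcal B$, let
$$V_{\mathcal B}=\mathcal N+\operatorname{span}\{\mathbf 1_{B\times\{k\}}:B\in\mathcal B,\ k\in[K]\}.$$
This space has dimension $G+|\mathcal B|(K-1)$.

### A.1 Pooling within blocks

**Lemma 1.** *Let $\mathcal B$ be self-averaging. Under every public policy, all responses lie in $V_{\mathcal B}$. The history has the same law as in the game whose classes are the blocks.*

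*Proof.* Put $\bar\pi_{Bk}=\sum_{g\in B}\pi_{gk}$, and let $\rho=f\Pi$ with $f$ a function of $\bar\pi$. Let $\bar\alpha$ be the response in the merged game, and set $\alpha_{gk}=\bar\alpha_{B(g)k}$. Then $\langle\alpha,\pi\rangle=\langle\bar\alpha,\bar\pi\rangle$. For $g\in B$ we have $\mathbb E[\pi_{gk}\mid\bar\pi]=(w_g/w_B)\bar\pi_{Bk}$, so
$$(M\alpha)_{gk}=\frac{\mathbb E_\rho[\bar\pi_{Bk}\langle\bar\alpha,\bar\pi\rangle]}{\mathbb E_\rho\bar\pi_{Bk}}.$$
Thus $\alpha$ solves the original equilibrium equation, and $\alpha(\rho)=\alpha$.

If the law of $H_{t-1}$ depends only on $\bar\pi$, Bayes' rule makes $\rho_t$ a belief of this form. By (2), the law of $H_t$ then depends only on $\bar\pi$ and agrees with the merged game. Induction completes the proof. □

The merged prior satisfies our density assumption, because the slices of a polytope vary continuously. By the tower property, a self-averaging partition of the merged classes is self-averaging for $\Pi$. This justifies the reduction in Section 5.

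### A.2 Subspaces at which learning stops

For a subspace $V\supseteq\mathcal N$, let $\mathcal F_V$ be the $\sigma$-field generated by $\langle u,\pi\rangle$, $u\in V$. Call $V$ *closed* if $\alpha(f\Pi)\in V$ for every bounded $\mathcal F_V$-measurable $f\ge0$ with positive integral.

We use one explicit equilibrium. Give weights $1-t$ and $t$ to populations $x,y\in\mathcal P^\circ$, and put $v=y-x$ and $m=x+tv$. Equation (1) becomes
$$\alpha+\lambda\langle\alpha,m\rangle\mathbf 1+\lambda t(1-t)\langle\alpha,v\rangle\,\frac vm=s. \tag{A.1}$$
Pairing with $v$ shows that $\langle\alpha,v\rangle$ is a positive multiple of $\langle s,v\rangle$.

**Lemma 2.** *Every closed subspace equals $V_{\mathcal B}$ for a self-averaging partition $\mathcal B$.*

*Proof.* Let $h=\mathbb E_\Pi[\pi\mid\mathcal F_V]$. Almost surely $h\in\mathcal P^\circ$, and $\langle u,h\rangle=\langle u,\pi\rangle$ for all $u\in V$.

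*Step 1: powers of likelihood ratios.* Take $x,y\in\mathcal P^\circ$ in the support of the law of $h$, and $t\in[0,1)$. Using indicators of small balls, choose bounded functions $f_n$ of $h$ such that the law of $h$ under $f_n\Pi$ converges weakly to the two-point belief above.

Since $\alpha_n=\alpha(f_n\Pi)$ lies in $V$, conditioning on $\mathcal F_V$ gives
$$\mathbb E[f_n\pi_i\langle\alpha_n,\pi\rangle]=\mathbb E[f_nh_i\langle\alpha_n,h\rangle],\qquad\mathbb E[f_n\pi_i]=\mathbb E[f_nh_i].$$
So $\alpha_n$ is also the response to the law of $h$ under $f_n\Pi$. By continuity of (1), the solution of (A.1) lies in $V$.

The case $t=0$ gives $s\in V$. If $\langle s,y-x\rangle\ne0$, it follows that $v/(x+tv)\in V$ for all $t\in(0,1)$. Expanding at $t=0$ gives $(v/x)^j\in V$ for every $j\ge1$.

Now fix $x$. Because $s\notin\mathcal N$, the variable $\langle s,h\rangle=\langle s,\pi\rangle$ has no atoms. Hence
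$$(h/x-\mathbf 1)^j\in V\quad\text{for all }j\ge1,\text{ almost surely.} \tag{A.2}$$

*Step 2: a partition of the cells.* In this step use the inner product $\sum_ix_iu_iu_i'$. Let $U$ be the orthogonal complement of $\mathcal N$ in $V$. By (A.2), $h/x-\mathbf 1\in U$. Also $(\pi-h)/x$ is orthogonal to $V$. Thus $h/x-\mathbf 1$ is the projection of $\pi/x-\mathbf 1$ onto $U$.

The vector $\pi/x-\mathbf 1$ has a density on the orthogonal complement of $\mathcal N$, so its projection has a density on $U$. The polynomial conditions $u^j\in V$ therefore hold on a subset of $U$ of positive measure, and hence on all of $U$.

Put two cells in the same *part* if every $u\in U$ agrees on them. Some $u\in U$ takes distinct values on distinct parts. The indicator of each part $Q$ is a polynomial in this $u$. Consequently
$$V=\mathcal N+\operatorname{span}\{\mathbf 1_Q\}.$$
Write $\pi(Q)=\sum_{i\in Q}\pi_i$. Since $h/x$ is constant on $Q$ and $h(Q)=\pi(Q)$,
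$$h_i=x_i\,\pi(Q)/x(Q)\qquad(i\in Q). \tag{A.3}$$

*Step 3: a partition of the classes.* Let $C_g=\{g\}\times[K]$ and
$$\varphi^g=\sum_Q\frac{x(Q\cap C_g)}{x(Q)}\mathbf 1_Q .$$
By (A.3), $\langle\varphi^g,\pi\rangle=h(C_g)=w_g$ almost surely, so $\varphi^g\in\mathcal N$. If $g'$ shares a part with $g$, then $\varphi^g$ is positive on one cell of $C_{g'}$, and hence on all of them. So every part meeting $C_{g'}$ meets $C_g$. By symmetry the two classes meet the same parts. Sharing a part is therefore an equivalence relation on classes. Let $\mathcal B$ be the corresponding partition.

Write $s=n+\psi$, with $n\in\mathcal N$ and $\psi$ constant on parts. Classes in one block have the same value of $\max_k\psi_{gk}=\max_ks_k-n_g$. So $n$ is constant on blocks, and $s$ is constant on parts. As the $s_k$ are distinct, each part has the form $B\times\{k\}$. Thus $V=V_{\mathcal B}$.

Finally, constancy of $\varphi^g$ on $C_g$ says that $x_{gk}/x(B(g)\times\{k\})$ does not depend on $k$. This ratio must equal $w_g/w_{B(g)}$, and (A.3) is then the self-averaging identity. □

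### A.3 One bit per dimension

The policy always uses $F$ and runs in stages of $n+1$ rounds. It announces one bit between consecutive stages. The response is constant within a stage. Each bit depends only on earlier bits, the first observation of each completed stage, and fresh randomness.

The first response is $\alpha^1=\alpha(\Pi)$. It is not in $\mathcal N$. Otherwise $\langle\alpha^1,\pi\rangle$ would be constant, and (1) would give $s\in\mathcal N$.

Fix a string $y$ of $j-1$ announced bits, with responses $\alpha^1,\dots,\alpha^j$ along its branch. Suppose $V=\mathcal N+\operatorname{span}\{\alpha^1,\dots,\alpha^j\}$ is not closed. We construct a next bit both of whose values give a response outside $V$.

Let $X\in\mathbb R^j$ collect the first observations. For bounded measurable $\psi$, define
$$\mathcal L\psi(\pi)=\mathbb E_\pi[\psi(X)\mathbf 1\{\text{bits}=y\}]=\int\psi(\xi)\,w(\xi)\prod_{l\le j}\phi_\tau(\xi_l-\langle\alpha^l,\pi\rangle)\,d\xi .$$
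Here $\phi_\tau$ is the noise density, and $w$ is the product of the conditional probabilities of the earlier bits. We keep these probabilities in $[1/4,3/4]$, so $w>0$. If the next bit equals one with probability $1/2+\psi(X)$, the two resulting beliefs are $\mathcal L(1/2\pm\psi)\Pi$.

Put $\Phi(f)=\mathbb E_\Pi[f\pi\pi^\top]$. Let $\mathcal E$ be the finite-dimensional space of matrices $\Phi(f)$ with $f$ bounded and $\mathcal F_V$-measurable. We claim that $\Phi\circ\mathcal L$ maps onto $\mathcal E$.

A linear functional annihilating its image corresponds to a quadratic form $Q$ with $\mathbb E[Q(\pi)\mathcal L\psi(\pi)]=0$ for all $\psi$. Let $\nu$ be the image of the signed measure $Q\,d\Pi$ under $\pi\mapsto(\langle\alpha^l,\pi\rangle)_{l\le j}$. The convolution of $\nu$ with a Gaussian vanishes, so $\nu=0$ by the Fourier transform. The functional therefore annihilates $\mathcal E$, which proves the claim. Choose a finite-dimensional space $\Psi$ of bounded functions that contains the constants and is mapped onto $\mathcal E$.

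Since $V$ is not closed, some $z\perp V$ and some admissible $f$ satisfy $\langle z,\alpha(f\Pi)\rangle\ne0$. By Cramer's rule, $\langle z,\alpha(f\Pi)\rangle$ is a positive multiple of $P(\Phi(f))$, where
$$P(\Phi)=\big\langle z,\ \operatorname{adj}\big(\operatorname{diag}(\Phi\mathbf 1)+\lambda\Phi\big)\operatorname{diag}(\Phi\mathbf 1)\,s\big\rangle .$$
Thus $P$ is a nonzero polynomial on $\mathcal E$. Both maps $\psi\mapsto P(\Phi(\mathcal L(1/2\pm\psi)))$ are then nonzero polynomials on $\Psi$. Choose $\psi$ with $\|\psi\|_\infty\le1/4$ at which neither vanishes. This gives the required bit.

Each stage adds a dimension, so every branch ends at a closed subspace. By Lemma 2, it is $V_{\mathcal B}$ for a self-averaging $\mathcal B$. For any self-averaging $\mathcal B'$, Lemma 1 gives $V_{\mathcal B}\subseteq V_{\mathcal B'}$, which means that $\mathcal B'$ refines $\mathcal B$. Hence $\mathcal B$ is the same on every branch and is the required $\mathcal B^\star$. Every branch has exactly $J$ stages. Lemma 1 now gives (a).

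For (b), condition on the bits and the first observations. The remaining $n$ observations of stage $l$ are independent Gaussians with mean $\langle\alpha^l,\pi\rangle$. These $J$ means determine the block compositions through an invertible affine map. There are finitely many branches, none depending on $n$, so the Gaussian tail bound is uniform. □

## B PROOF OF THEOREM 2

Since $r$ is not constant, $\theta\notin\mathcal N+\operatorname{span}\{s\}$. Choose $v\in\mathcal N^\perp$ with $\langle s,v\rangle=0$ and $\langle\theta,v\rangle>0$. If $r$ varies within a block, then $\theta\notin V_{\mathcal B^\star}$, and we choose $v\perp V_{\mathcal B^\star}$.

The hyperplane $D=0$ meets $\mathcal P^\circ$. After shrinking $v$, we can find a closed ball $U$ and $c_0>0$ such that $U$ and $U+v$ lie in $\mathcal P^\circ$, with $D\le-c_0$ on $U$ and $D\ge c_0$ on $U+v$. Write $\alpha_t=\alpha(\rho_t)$ and
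$$\mathcal I=\tau^{-2}\sum_{t\le T}\mathbf 1\{\gamma_t=F\}\langle\alpha_t,v\rangle^2 .$$

*Step 1: bounded information.* Let $\mathbb P$ be the joint law of population and history. We claim that some $z_0$, independent of the policy and of $T$, satisfies
$$\mathbb P(\pi\in U,\ \mathcal I>z_0)\le\Pi(U)/4. \tag{B.1}$$
If $v\perp V_{\mathcal B^\star}$, Lemma 1 gives $\mathcal I=0$ under every public policy.

For a transparent policy, let a subscript $t$ on moments denote conditioning on $H_{t-1}$. Put $m_t=\mathbb E_t\pi$ and $e_t=\operatorname{Cov}_t(\pi,\langle\alpha_t,\pi\rangle)$. Equation (1) reads
$$\alpha_t=s-\lambda\langle\alpha_t,m_t\rangle\mathbf 1-\lambda e_t/m_t .$$
Hence $|\langle\alpha_t,v\rangle|\le\lambda\|v\|\|e_t\|/\min_im_{t,i}$.

On an $F$ round, $e_t=\operatorname{Cov}_t(\pi,X_t)=\operatorname{Cov}_t(m_{t+1},X_t)$. The variance of $X_t$ is bounded, so Cauchy–Schwarz gives $\|e_t\|^2\le C\,\mathbb E_t\|m_{t+1}-m_t\|^2$. Since $(m_t)$ is a bounded martingale,
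$$\mathbb E\sum_t\mathbf 1\{\gamma_t=F\}\|e_t\|^2\le C.$$

Let $\sigma_i$ be the first time at which $m_{t,i}<\eta$. Optional stopping gives $\mathbb E[\pi_i\mathbf 1\{\sigma_i\le T\}]\le\eta$. The coordinates of $\pi$ are bounded below on $U$. Markov's inequality therefore yields
$$\mathbb P(\pi\in U,\ \mathcal I>z_0)\le C\eta+C/(\eta^2z_0).$$
Choosing $\eta$ small and then $z_0$ large proves (B.1).

*Step 2: change of measure.* Let $\Lambda=\log(d\mathbb P_{\pi+v}/d\mathbb P_\pi)$ on $H_T$. By (2),
$$\Lambda=\tau^{-2}\sum_t\mathbf 1\{\gamma_t=F\}\langle\alpha_t,v\rangle\big(X_t-\langle\alpha_t,\pi\rangle\big)-\mathcal I/2 .$$
The Gaussian exponential martingale gives $\mathbb E_\pi e^{-\Lambda-\mathcal I}=1$. With $z=z_0+\log4$, it follows that $\mathbb P_\pi(\Lambda<-z,\ \mathcal I\le z_0)\le1/4$. Together with (B.1), this gives $\mathbb P(\pi\in U,\ \Lambda\ge-z)\ge\Pi(U)/2$.

Let $n_F$ count the $F$ rounds. For $\pi\in U$,
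$$R_\pi+R_{\pi+v}\ge c_0\,\mathbb E_\pi\big[n_F+(T-n_F)e^\Lambda\big]\ge c_0Te^{-z}\,\mathbb P_\pi(\Lambda\ge-z).$$
Integrate over $U$. The prior density is bounded above on $U$ and below on $U+v$, so the left side integrates to at most $C\mathcal R(T)$. □

## C PROOF OF THEOREM 3

Fix $\varepsilon\in(0,1/4)$. Constants may depend on $\varepsilon$ and on other fixed parameters, but not on $T$.

### C.1 An optimal schedule of beliefs

We first show that $\mathcal A$ and $\mathcal N$ span the whole space. By (A.1), point masses put $s$ in this span. Fix $m\in\mathcal P_+$. Equal weights on $m\pm v/2$ then put $v/m$ in the span, for all small $v\in\mathcal N^\perp$ with $\langle s,v\rangle\ne0$. These vectors span a complement of $\mathcal N$, because $v/m\in\mathcal N$ implies $\langle v,v/m\rangle=0$.

Thus $\sup_{\alpha\in\mathcal A}|\langle\alpha,v\rangle|$ is a norm on $\mathcal N^\perp$, and $\kappa>0$. Modulo $\mathcal N$, the dual unit ball is the closed convex hull of $\pm\mathcal A$, and $\theta$ has dual norm $1/\kappa$. So $\theta$ is congruent modulo $\mathcal N$ to a finite sum $\sum_jc_j\alpha^j$, with $\alpha^j\in\mathcal A$ and $\sum_j|c_j|$ arbitrarily close to $1/\kappa$.

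Add vectors with zero coefficients so that the $\alpha^j$ span modulo $\mathcal N$. Repeat each one $1+\lceil n|c_j|\rceil$ times, splitting its coefficient equally. For large $n$, relabeling gives a spanning tuple of some length $q$ with
$$\sum_{j\le q}c_j\alpha^j-\theta\in\mathcal N,\qquad q\sum_{j\le q}c_j^2<\frac{1+\varepsilon}{\kappa^2}. \tag{C.1}$$
Least-norm coefficients vary continuously at a spanning tuple. Every tuple in some open neighborhood $\mathcal U$ therefore admits coefficients satisfying (C.1). By weak approximation of beliefs, there are continuous functions $f_j$ with values in $[0,1]$ and compact support in $\mathcal P_+$ such that $(\alpha(f_j\Pi))_{j\le q}\in\mathcal U$.

### C.2 The matching policy

*Step 1: credible reports.* Choose $\eta>0$ below the minimum of $D$ on the supports of the $f_j$. Run the policy of Theorem 1(b) for $O(\log T)$ rounds. This gives an estimate $\hat\pi$ in the affine hull of $\mathcal P$ with $\mathbb P_\pi(|D(\hat\pi)-D(\pi)|>\eta)\le1/T$. Divide the remaining time into batches of $q$ rounds, and proceed as follows.

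- If $D(\hat\pi)<-\eta$, always use $N$.
- If $D(\hat\pi)>\eta$, always use $F$. In position $j$ of each batch, report $1$ with probability $f_j(\hat\pi)$, and report $0$ otherwise.
- Otherwise *test*: use $F$ and report $1$ until the rule in Step 2 stops at the end of a batch. Then always use $N$.

In a round $t$ at position $j$, the public belief after $(F,1)$ has density relative to $\Pi$ proportional to
$$\mathbb E_\pi f_j(\hat\pi)+\mathbb P_\pi(\text{testing at }t).$$
The first term converges uniformly to $f_j(\pi)$ as $T\to\infty$. The second has prior integral at most $\Pi(|D|\le2\eta)+1/T$, whatever the stopping rule. For small $\eta$ and all large $T$, the tuple of responses to $(F,1)$ therefore lies in $\mathcal U$ in every batch. These responses are deterministic, and the sender can compute them recursively from the law of the earlier batches.

*Step 2: the test.* In each testing batch, combine the observations with coefficients satisfying (C.1). Subtract the known constant, and add independent Gaussian noise to raise the variance to $\sigma^2=(1+\varepsilon)\tau^2/(q\kappa^2)$. This produces i.i.d. Gaussian variables with mean $D(\pi)$. Let $S_n$ be their partial sums.

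For $\mu$ in the grid $\{(1+\varepsilon)^lT^{-1/2}:l\ge0\}$, put $\ell_\mu=1+\log(T\mu^2)$. Stop at the first $n$ such that
$$-S_n-n\mu/2\ge\sigma^2\ell_\mu/\mu\quad\text{for some grid point }\mu .$$

Suppose $D(\pi)=u>0$. The walk on the left has drift $-(u+\mu/2)$. By the exponential maximal inequality, it ever crosses with probability at most
$$e^{-\ell_\mu(1+2u/\mu)}\le(T\mu^2)^{-1}e^{-2u/\mu}.$$
The test therefore costs at most $u^{-1}\sum_\mu(u/\mu)^2e^{-2u/\mu}\le C/u$.

Suppose $D(\pi)=-u\le-T^{-1/2}$. Choose a grid point with $\mu\le u<(1+\varepsilon)\mu$. Its walk has drift between $u/2$ and $u$. For i.i.d. increments $\xi$ of positive mean, the expected overshoot of any nonnegative level is at most $\mathbb E\xi^2/\mathbb E\xi$ (Lorden, 1970). Wald's identity then bounds the expected number of batches by $2\sigma^2\ell_\mu/(\mu u)+4\sigma^2/u^2+1$. Each batch costs $qu$, so the test costs at most
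$$\frac{2(1+\varepsilon)^2\tau^2}{\kappa^2}\,\frac{\log(Tu^2)}u+\frac Cu .$$

*Step 3: total regret.* The pilot and any wrong decision immediately after it cost $O(\log T)$. Populations with $|D|\le T^{-1/2}$ have regret at most $\sqrt T$ and prior mass $O(T^{-1/2})$. Together with Step 2, this gives the pointwise and worst-case bounds. For fixed $u_0>0$,
$$\int_{T^{-1/2}}^{u_0}\frac{\log(Tu^2)}u\,du=\tfrac14\log^2(Tu_0^2).$$
Continuity of $f_D$ at zero now gives
$$\limsup_{T\to\infty}\frac{\mathcal R(T)}{\log^2T}\le(1+\varepsilon)^2\,\frac{\tau^2f_D(0)}{2\kappa^2}.$$

### C.3 The lower bound

Let $v$ attain the minimum in (3). Call a belief on $\mathcal P^\circ$ *$\eta$-good* if $\rho^i(D<-\eta)\le\eta$ for every cell $i$.

**Lemma 3.** *For some $\eta>0$, every $\eta$-good belief satisfies $|\langle\alpha(\rho),v\rangle|\le\kappa+\varepsilon$.*

*Proof.* For $z>0$, define a map $E_z:\mathcal P\to\mathcal P$ by
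$$(E_z\pi)_{gk}=\frac{w_g\pi_{gk}e^{z\theta_{gk}}}{\sum_l\pi_{gl}e^{z\theta_{gl}}}.$$
It strictly increases $D$ unless $\theta$ is constant on the support of $\pi$ within each class. In that case it fixes $\pi$, and $D(\pi)$ equals the value at a vertex, which is nonzero. So $D\circ E_z>0$ on $\{D\ge0\}$. By compactness, the same holds on $\{D\ge-\eta\}$ for all small $\eta$.

Condition an $\eta$-good belief on $\{D\ge-\eta\}$ and push it forward by $E_z$. The result is a belief on $\mathcal P_+$. Row $i$ of $M$ is the mean of $\rho^i$, so the conditioning changes $M$ by $O(\eta)$. The map multiplies each coordinate by $1+O(z)$, so it changes $M$ by $O(z)$. The inverses in (1) are uniformly bounded. Hence $\alpha(\rho)$ is within $O(\eta+z)$ of $\mathcal A$. Take $z$ small, and then $\eta$ small. □

Fix this $\eta$ and any policy. We may assume that $\mathcal R=\mathcal R(T)\le\log^3T$. For small $e>0$, let $\mathcal P_e=\{\pi:\min_i\pi_i\ge e\}$.

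*Step 1: other beliefs are rare.* Call round $t$ *bad* if $\gamma_t=F$ and $\rho_t$ is not $\eta$-good. In a bad round, some cell $i$ satisfies
$$\rho_t(D<-\eta)\ge\mathbb E_{\rho_t}[\pi_i\mathbf 1\{D<-\eta\}]>\eta\,\mathbb E_{\rho_t}\pi_i\ge\eta e\,\rho_t(\mathcal P_e).$$
Badness is determined by $(\gamma_t,Y_t)$. Taking expectations gives
$$\sum_t\mathbb P(t\text{ bad},\ \pi\in\mathcal P_e)\le\frac1{\eta e}\sum_t\mathbb P(\gamma_t=F,\ D<-\eta)\le\frac{\mathcal R}{\eta^2e}. \tag{C.2}$$

*Step 2: available information.* Write $u=-D(\pi)$, and let
$$S=\{\pi\in\mathcal P_e:T^{-1/2+\varepsilon}\le u\le T^{-\varepsilon}\},\qquad\pi'=\pi+(1+\varepsilon)uv .$$
Then $D(\pi')=\varepsilon u$, and $\pi'\in\mathcal P_{e/2}$ for $\pi\in S$ and large $T$. The KL chain rule gives
$$\mathrm{KL}(\pi):=D_{\mathrm{KL}}(\mathbb P_\pi\|\mathbb P_{\pi'})=\frac{(1+\varepsilon)^2u^2}{2\tau^2}\,\mathbb E_\pi\sum_t\mathbf 1\{\gamma_t=F\}\langle\alpha_t,v\rangle^2 .$$
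On $S$ we have $R_\pi=u\,\mathbb E_\pi n_F$. Apply (C.2) to the bad rounds and Lemma 3 to the others:
$$\int_S\frac{\mathrm{KL}(\pi)}u\,d\Pi\le\frac{(1+\varepsilon)^2}{2\tau^2}\big[(\kappa+\varepsilon)^2+CT^{-\varepsilon}\big]\mathcal R. \tag{C.3}$$

*Step 3: required information.* For any event $E$ and laws $P,Q$, we have $P(E)+Q(E^c)\ge\frac12e^{-D_{\mathrm{KL}}(P\|Q)}$ (Bretagnolle & Huber, 1979). Taking $E=\{n_F\ge T/2\}$ gives $R_\pi+R_{\pi'}\ge\frac14\varepsilon uTe^{-\mathrm{KL}(\pi)}$. Equivalently,
$$\mathrm{KL}(\pi)\ge\log(Tu^2)-\log W,\qquad W=4u(R_\pi+R_{\pi'})/\varepsilon .$$

The map $\pi\mapsto\pi'$ is affine and invertible, and the prior density is bounded below on $\mathcal P_{e/2}$. Hence $\int_S(W/u)\,d\Pi\le C\mathcal R$. Also $\log W\le3\log\log T+W/\log^3T$ and $\int_Su^{-1}d\Pi=O(\log T)$. It follows that
$$\int_S\frac{\mathrm{KL}(\pi)}u\,d\Pi\ge\int_S\frac{\log(Tu^2)}u\,d\Pi-O(\log T\log\log T). \tag{C.4}$$

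Let $f_e$ be the density of $D$ under the restriction of $\Pi$ to $\mathcal P_e$. For small $e$ it is continuous at zero. The substitution $u=T^{-z}$ shows that the last integral equals
$$(f_e(0)+o(1))\log^2T\int_\varepsilon^{1/2-\varepsilon}(1-2z)\,dz=(f_e(0)+o(1))\big(\tfrac14-\varepsilon\big)\log^2T .$$
All error terms are uniform over policies. Combining (C.3) and (C.4),
$$\liminf_{T\to\infty}\frac{\inf\mathcal R(T)}{\log^2T}\ge\frac{2\tau^2(\frac14-\varepsilon)f_e(0)}{(1+\varepsilon)^2(\kappa+\varepsilon)^2}.$$
As $e\downarrow0$, $f_e(0)\uparrow f_D(0)$. Letting $\varepsilon\downarrow0$ here and in Appendix C.2 proves the theorem. □

## D CANONICAL DERIVATIONS AND PARTLY INFORMED COHORTS

### D.1 Proof of Corollary 1

The one-block partition is self-averaging exactly when $\mathbb E[x-y\mid x+y]=0$. In that case Theorem 2 applies. Otherwise Theorem 3 applies, since $d$ takes the values $\pm1/2$ and $\pm3/2$ at the vertices. We have $f_D(0)=6f_d(0)$, so it remains to show that $\kappa=39/10$.

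In the coordinates $(x,y)$, program (3) minimizes $\sup|\beta\cdot v|/2$ subject to $2v_1-v_2=6$. The supremum is over beliefs on $\{d>0\}$.

*Upper bound.* On $\{d>0\}$ we have $x>1/4$. By (4), $|A_{21}|\le3/4$ and $|A_{12}|\le1$. These two entries have the same sign, so $|16A_{21}-12A_{12}|\le12$. The diagonal entries and the determinant of $A$ are nonnegative. Therefore
$$|3\beta_1-4\beta_2|=\frac{|-1+12A_{22}-16A_{11}+16A_{21}-12A_{12}|}{1+4\operatorname{tr}A+16\det A}\le\frac{13+16\operatorname{tr}A}{1+4\operatorname{tr}A}\le13 .$$
The feasible direction $v=\frac35(3,-4)$ gives $\kappa\le39/10$.

*Lower bound.* Consider the following two beliefs as $e\downarrow0$. Both are supported in $\mathcal P_+$ for small $e$.

| Weight $1-e^2$ | Weight $e^2$ | Nonzero limit entry of $A$ | Limit of $\beta$ |
|---|---|---|---|
| $(1-e^4,\ 1-e)$ | $(1-e,\ e)$ | $A_{12}=1$ | $(-3,1)$ |
| $(1-e,\ e^4)$ | $(1/4+e,\ e)$ | $A_{21}=-3/4$ | $(1,4)$ |

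Under the first belief, low types in class 1 become certain of the rare population. Under the second, high types in class 2 do. Every other cell becomes certain of the common population, which gives the stated limits.

Since $13(2,-1)=-9(-3,1)-(1,4)$, every feasible $v$ satisfies $78\le10\sup|\beta\cdot v|$. Thus $\kappa\ge39/10$. □

### D.2 Proof of Proposition 1

Let $\zeta=\omega$ under $F$ and $\zeta=0$ under $N$. Informed receivers play $b+\zeta s_i-\lambda L$. The others play $b+\zeta s_i-\lambda\mathbb E_{\rho^i}L$. Averaging shows that $L=\langle\ell,\pi\rangle$, where
$$\big[(1+\chi\lambda)I+(1-\chi)\lambda M(\rho)\big]\ell=b\mathbf 1+\zeta s .$$
Hence $L=L_0$ under $N$. Under $F$, the rescaled observation $(1+\chi\lambda)X_t$ has the form (2), with the stated congestion parameter and noise level. The new congestion parameter is positive. Appendices A–C use only this observation law and the fact that $\theta=(r-\text{constant})s$, so they apply unchanged. □
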